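\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Huge Tables Beyond Unimodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By total unimodularity, a nonnegative real $2$-way table with integer line-sums is an
average of nonnegative integer tables with the same line-sums. In higher dimension this
is false. We show that it is true again, in every dimension $d$ and for every kind of
margins, if the entries are within a factor $K$ of their average and the sides exceed a
constant $M(d,K)$. The sides need not be related to each other in any way, and the margins
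may be as small as $1$. We deduce an integer decomposition theorem for table matrices that
are not unimodular, and a linear programming certificate of feasibility for tables that are
huge in all directions, with a variable number of types on every side. We also deduce an
existence theorem for mixed-level orthogonal arrays: with $d$ factors and strength $s$, the
divisibility conditions suffice as soon as $s$ of the factors have at least $M(d,1)$ levels.
\end{abstract}

\section{Introduction}

Our subject is the integer program over $d$-way tables with prescribed margins,
$$\min\left\{wz\ :\ z\in\Z_+^{m_1\times\cdots\times m_d}\,,\ \ z_F=b_F\ \mbox{ for all }F\in\F\right\}\ .$$
Here $\F$ is a nonempty family of subsets of $[d]=\{1,\dots,d\}$, none containing another,
and the {\em margin} $z_F$ is the table obtained by summing $z$ over all indices outside $F$.
We abbreviate the equations as $Az=b$. Line-sums correspond to the family of all
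$(d-1)$-subsets. For $d=2$ the matrix $A$ is totally unimodular. For $d=3$ the line-sum
problem is NP-hard \cite{DO1}, and every rational polytope occurs as its relaxation \cite{DO2}.

In the {\em huge} problem of \cite{Onn1}, one side is encoded in binary and its indices come
in types. Onn and Sarrabezolles \cite{OS} solved it for $3$-way tables with a variable
number of types. Their proof rests on a decomposition property (\cite[Lemma 2.1]{OS}, see also
\cite{BT}): if $A$ is totally unimodular and $b$ is integer, then a nonnegative integer $a$ with
$Aa=nb$ is a sum of $n$ nonnegative integer solutions of $Az=b$. This holds for $2$-way layers
and fails for $3$-way layers, so $4$-way tables were left open. Their complexity
question has since been answered by Knop, Kouteck\'y, Levin, Mnich and Onn \cite{KKLMO};
see \cite{JOS,Onn2} for related algorithms. But these algorithms take time at least exponential
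in the size of a layer, and they do not tell when the linear conditions alone suffice.

We show that the decomposition property survives without unimodularity. Call a real table
{\em $K$-flat} if its entries are positive and lie between $1/K$ and $K$ times their average.
In the statements of this section, $M=M(d,K)$ is a suitable constant depending
{\em only} on $d$ and $K$.

\begin{theorem}\label{decomposition}
Let $a$ be a $K$-flat integer table with all sides at least $M$, and let $Aa=nb$ with $n$ a
positive integer and $b$ integer. Then $a=z^1+\cdots+z^n$ for some nonnegative integer tables
$z^j$ with $Az^j=b$.
\end{theorem}

This is a consequence of our main result, which says that the integer hull of a table
problem contains every flat point of the relaxation. For $S\subseteq[d]$ put
$m_S:=\prod_{i\in S}m_i$.

\begin{theorem}\label{main}
Let $x$ be a $K$-flat real table with $Ax$ integer, whose sum of entries $N$ satisfies
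\begin{equation}\label{large}
N\ \geq\ M\,m_S\qquad\mbox{whenever } S\subsetneq F\in\F\ .
\end{equation}
Then $x$ is a convex combination of nonnegative integer tables $z$ with $Az=Ax$.
\end{theorem}

The prescribed margins are positive integers, so $N\geq m_F$ for all $F\in\F$. Hence
(\ref{large}) holds if all sides are at least $M$, however small the margins are.
It also holds if all prescribed margins are at least $M$, however small the sides are.
Bounds on the entries can be added, which covers $0/1$ tables.

\begin{theorem}\label{bounds}
Let all sides be at least $M$, let $l,u$ be integer tables, and let $x$ be a real table with
$Ax$ integer such that $x-l$ and $u-x$ are both $K$-flat. Then $x$ is a convex combination of
integer tables $z$ with $Az=Ax$ and $l\leq z\leq u$.
\end{theorem}

Call a table problem {\em huge in all directions} if the indices of each side $i$ are divided
into $t_i$ types, whose sizes are encoded in binary, and the margins and costs depend only on
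the types. The sides are then typically of different orders of magnitude, so it matters that
$M$ does not depend on their ratios.

\begin{corollary}\label{huge}
Fix $d,K$ and consider problems huge in all directions, with sides at least $M$ and with
$t_1,\dots,t_d$ all variable. In polynomial time we can decide if there is a $K$-flat real
solution and compute the least cost of one. If there is one, then there is an integer
solution of at most that cost.
\end{corollary}

With one type on each side we meet a classical problem of design theory. An {\em orthogonal
array} of strength $s$ with $N$ runs and levels $m_1,\dots,m_d$ is a multiset of $N$ points of
$[m_1]\times\cdots\times[m_d]$ whose projection to any $s$ coordinates is uniform.
Clearly $m_F$ must then divide $N$ for every $s$-subset $F$ of $[d]$.

\begin{corollary}\label{arrays}
Suppose at least $s$ of the numbers $m_1,\dots,m_d$ are at least $M(d,1)$. Then an orthogonal
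array of strength $s$ with $N$ runs and these levels exists if and only if $m_F$ divides $N$ for
every $s$-subset $F$. If moreover all $m_i\geq M(d,1)$ and $N$ divides $m_1\cdots m_d$, then
$[m_1]\times\cdots\times[m_d]$ can be partitioned into such arrays.
\end{corollary}

For equal levels, existence theorems go back to \cite{Bl,CES} for many levels and to
\cite{KLP,RS} for margins that are large compared with the number of levels. The closest
earlier result is that of Keevash \cite[Theorem 1.7]{K1}. In our language it treats
quasirandom $0/1$ margins over sets of equal size, with sides within a constant factor of each
other. It allows zero margins, which we do not. The general theorem of \cite{K1} also allows
multiplicities, but it too measures all sides against a single parameter. For mixed levels the
existence problem was posed in \cite{HSS} already for strength two. It has been studied one case
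at a time: strength two with four or five factors, and strength $d-1$, in \cite{CJL}, and
strength two with six factors recently in \cite{SCS}. We know of no earlier theorem of this
kind for arbitrary $d$ and unrelated sides, even for constant margins.

Our proof follows the absorption scheme of Delcourt and Postle \cite{DP2}, which includes a
fractional repair step originating in \cite{GKLO}, and it uses their matching theorem. From
Keevash \cite{K2} we take the idea of turning signed solutions into nonnegative ones by
exchanges, and of gluing exchanges twice. Two things have to be done differently. First, the
absorbers of \cite{DP2,K2} use the fact that a bounded multiple of a single edge is an integer
combination of cliques, and tables have no such property. We replace it by two generation
lemmas, based on flows in expanders. Second, a union bound over a long side cannot be paid for
by concentration along a short side, so all our choices are deterministic or local.

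Section 2 gives an embedding lemma. Section 3 produces signed solutions and Section 4 makes them
nonnegative. Section 5 proves that an integer table exists. Section 6 derives the three theorems,
and Section 7 derives the corollaries and discusses the hypotheses.

\section{Patterns}

Let $V_i:=[m_i]$ and $V_S:=\prod_{i\in S}V_i$. The elements of $V_{[d]}$ are {\em cells} and the
elements of any $V_S$ are {\em partial cells}. The restriction $c_S$ of a partial cell $c$ to a
subset $S$ of its positions is its {\em $S$-face}, and we say that $c$ {\em contains} $c_S$.
We identify a multiset of cells with a nonnegative integer table, and call its members,
counted with multiplicity, the {\em units} of the table. Inequalities and absolute values
are taken entrywise.

Let $r:=|\F|\leq 2^d$, and let $\Delta$ consist of all subsets of members of $\F$. Given $N>0$, put
$\lambda_S:=N/m_S$ and $\lambda:=\lambda_{[d]}$. Thus $\lambda_S$ is the average entry of the
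$S$-margin of a table with sum $N$, and
$\lambda_F\lambda_G=\lambda_{F\cup G}\lambda_{F\cap G}$. Up to and including
Lemma \ref{core} we assume that $K\geq2$ and that, for some $\T\subseteq\F$,
\begin{equation}\label{gap}
1\leq\lambda_F\leq K\ \mbox{ for }F\in\T\ ,\qquad
\lambda_S\geq R\ \mbox{ for }S\in\Delta\setminus\T\ .
\end{equation}
The sets in $\T$ and the faces over them are {\em tight}, and the other sets in $\Delta$ are
{\em loose}. If $i$ lies in a tight set $F$, then $m_i=\lambda_{F\setminus i}/\lambda_F\geq R/K$.
Constants may depend on $d$ and $K$ but never on $N$ or the sides. The words ``for large $R$''
mean that $R$ exceeds a bound depending on the constants already chosen.

A multiset of partial cells is {\em $p$-sparse} if, for every loose $S$, each $v\in V_S$ is
contained in at most $p\lambda_S$ of its members. A nonnegative integer table $X$ is
{\em $(p,\mu)$-sparse} if it is $p$-sparse and $X_F\leq\mu$ for all tight $F$.

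A {\em formal cell} is a $d$-tuple whose $i$th coordinate is an element of $V_i$ or a variable.
Its {\em trace} is the partial cell formed by the coordinates that are not variables.
A {\em pattern} is a set of formal cells. Each variable occurs in only one pattern and in only one
position $i$, and is to be given a value in $V_i$. A tight face of a formal cell is
{\em free} if it contains a variable.

\begin{lemma}\label{embed}
For all $h$ and $\eps>0$ there is $p>0$ such that the following holds for large $R$.
Suppose we are given patterns of at most $h$ formal cells each, whose traces together form a
$p$-sparse multiset, and a $p$-sparse multiset $Y$ of partial cells. Then the variables can be
given values so that
\begin{enumerate}
\item the resulting multiset of cells is $\eps$-sparse;
\item distinct free faces get distinct values, none contained in a member of $Y$.
\end{enumerate}
\end{lemma}

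\begin{proof}
Let $C:=2^{d+3}h$ and $p_j:=C^jp$, with $p$ such that $p_d\leq\min\{\eps,1/(KC)\}$. We assign
the variables one at a time. Let $\ell(v)$ be the number of formal cells whose current trace
contains $v$. We maintain $\ell(v)\leq p_{|S|}\lambda_S$ for all loose $S$ and $v\in V_S$.
This holds at the start, and at the end it gives the first assertion.

Let $\xi$ be the next variable, in position $i$. Consider the pairs $(c,S)$ such that $c_i=\xi$,
$i\in S\in\Delta$, and $c_{S\setminus i}$ already has a value $v$. There are at most $2^dh$ of them.
For each one the set $S\setminus i$ is loose, so
$$\sum_{a\in V_i}\ell(v,a)\ \leq\ \ell(v)\ \leq\ p_{|S|-1}\lambda_Sm_i\ .$$
If $S$ is loose, forbid the values $a$ with $\ell(v,a)>p_{|S|}\lambda_S/2$. There are at most $2m_i/C$.
If $S$ is tight, forbid the values $a$ for which $\ell(v,a)>0$ or $(v,a)$ is contained in a member
of $Y$. There are at most $2p_dKm_i\leq2m_i/C$. So far at most $m_i/4$ values are forbidden.
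If $i$ lies in a tight set, also forbid the values already present in position $i$ in the pattern
of $\xi$. There are at most $h\leq R/(2K)\leq m_i/2$ of these. Give $\xi$ a remaining value.
Each count $\ell(v,a)$ grows by at most $h\leq pR/2$, so the invariant is kept.

When the last variable of a free face is assigned, the face avoids $Y$ and all faces completed
earlier. Two free faces completed at the same step belong to one pattern. They get distinct
values, because within a pattern distinct symbols in a position of a tight set get distinct values.
\end{proof}

\section{Cubes}

The first two lemmas of this section concern $m_1\times\cdots\times m_k$ tables and do not involve $\F$.
Let $J\subseteq[k]$. A table is {\em $J$-balanced} if all its line-sums in the directions $i\in J$
vanish. Given cells $c,c'$ that differ exactly in the positions of $J$, the $J$-balanced table
$$\sum_{I\subseteq J}(-1)^{|I|}\,(c'_I,c_{[k]\setminus I})$$
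is a {\em $J$-cube}, and the $2^{|J|}$ cells in the sum are its {\em corners}. The {\em load} of a
list of cubes, with repetitions allowed, is the multiset of all their corners. The list
{\em generates} a table if that table is a combination of its members with coefficients $0,\pm1$.

\begin{lemma}\label{dense}
For each $k\geq0$ there is $C_k$ such that, for all sides and every integer $\mu\geq1$, some
list of $[k]$-cubes with load at most $C_k\mu$ generates every $[k]$-balanced integer table $L$
with $|L|\leq\mu$.
\end{lemma}

\begin{proof}
For an absolute constant $\gamma$, each $V_i$ carries a loopless multigraph of maximum degree at
most $\gamma$ in which at least $\min\{|U|,m_i-|U|\}$ edges leave each $U\subseteq V_i$. Indeed, take a
Margulis expander \cite{HLW} with between $m_i$ and $4m_i$ vertices, merge them into $m_i$ groups of
at most four, delete loops, and repeat each edge a constant number of times. Orient the edge set $E_i$
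and let $\partial_i$ be the incidence matrix, acting in direction $i$. By the max-flow min-cut
theorem, every integer vector on $V_i$ with sum zero and entries bounded by $\mu$ equals
$\partial_iy$ for an integer $y$ with $|y|\leq\mu$.

We claim that $L=\partial_1\cdots\partial_ky$ for an integer table $y$ on
$E_1\times\cdots\times E_k$ with $|y|\leq2^{k^2}\mu$. The map $\partial_1\cdots\partial_k$ sends each
tuple of edges to a cube, so listing each of these cubes $2^{k^2}\mu$ times then proves the lemma with
$C_k=2^{k^2}\gamma^k$.

The claim is trivial for $k=0$, so let $k\geq1$. Treating each line in direction $1$ separately,
we get $y^0$ on $E_1\times V_2\times\cdots\times V_k$ with $\partial_1y^0=L$ and $|y^0|\leq\mu$.
Let $P_i$ replace each entry by the average of its line in direction $i$, and put
$y^1:=\prod_{i\geq2}(1-P_i)\,y^0$. Since $P_iL=0$ we have $\partial_1y^1=L$. Also $y^1$ is
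$\{2,\dots,k\}$-balanced and $|y^1|\leq2^{k-1}\mu$.

To restore integrality, let $\Sigma$ take prefix sums in each of the directions $2,\dots,k$.
A table is $\{2,\dots,k\}$-balanced exactly when its image under $\Sigma$ vanishes wherever
some coordinate $i\geq2$ equals $m_i$. The table $\partial_1\Sigma y^1=\Sigma L$ is integer.
As $\partial_1$ is totally unimodular, we can replace each entry of $\Sigma y^1$ by its floor or
ceiling without changing $\partial_1\Sigma y^1$. Zero entries stay zero. Applying $\Sigma^{-1}$ gives
a $\{2,\dots,k\}$-balanced integer table $y^2$ with $\partial_1y^2=L$ and $|y^2-y^1|\leq2^{k-1}$,
so $|y^2|\leq2^k\mu$. The claim follows by induction, applied to the slice of $y^2$ at each edge of $E_1$.
\end{proof}

Next we need a version for tables with small known support. Call a nonnegative table
{\em $p$-thin} if, for each $i$, its line-sums in direction $i$ are at most $pm_i$.
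It is essential below that $C$ does not depend on $\eps$.

\begin{lemma}\label{thin}
For all $k,\mu\geq1$ there is $C$ such that for every $\eps>0$ there are $p>0$ and $m_0$ with the
following property. Let all sides be at least $m_0$, let $J\subseteq[k]$, and let $X\leq\mu$ be a $p$-thin
integer table. Then some list of $J$-cubes, whose load is $\eps$-thin and at most $C$, generates
every $J$-balanced integer table $L$ with $|L|\leq X$.
\end{lemma}

\begin{proof}
We use induction on $|J|$. For $J=\emptyset$ list the units of $X$. Let $J\neq\emptyset$.
Let $C'$ and $\eta\leq\eps/4$ be the values of $C$ and $p$ given by induction for sets of size $|J|-1$,
with $1$ and $\eps/(8k)$ in place of $\mu$ and $\eps$. Fix an integer $B\geq\max\{2,8C_{|J|}/\eps\}$.
Divide each $V_i$ into intervals of lengths between $B$ and $2B$, and call a product of $k$ such
intervals a {\em box}. The list has three parts.

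\medskip\noindent{\em Scattering.}
The boxes are the cells of a smaller $k$-way table. For this table take $\F=\T=\{[k]\}$ and let $N$
be the number of boxes. Then (\ref{gap}) holds with $R$ as large as we wish if $m_0$ is large, and a
table of boxes is $p$-sparse exactly when it is $p$-thin. For each unit $c$ of $X$ take new variables
$\xi_i$, $i\in J$. Form the pattern of the $2^{|J|}-1$ formal cells obtained from the box of $c$ by
putting $\xi_i$ in position $i$ for all $i$ in a nonempty subset of $J$. Each of them is a free face.
The boxes of the units of $X$ form a $(2B)^kp$-thin table, so the traces are $(4B)^kp$-sparse.
For small $p\leq\eps/4$, Lemma \ref{embed} turns the formal cells into distinct boxes that form an
$\eta/2$-thin table. The indicator $W$ of the union of these boxes is then $\eta$-thin.

For each unit $c$ choose $c'_i\neq c_i$ in the interval assigned to $\xi_i$ for $i\in J$, put
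$c'_i:=c_i$ otherwise, and list the cube of $c,c'$. These cubes have load at most $X+W$.
Call a table {\em scattered} if it is $J$-balanced, integer, at most $W$ in absolute value, and has
at most one nonzero entry in each box. For each cell $c$, subtract from $L$ exactly $|L(c)|$ of the
cubes listed for $c$, with the sign of $L(c)$. The result is scattered.

\medskip\noindent{\em Folding.}
For a cell $c$ let $\rho(c)\in[B]$ be congruent to $\sum_{j\notin J}c_j$ modulo $B$. For $i\in J$ let
$\phi_ic$ be obtained from $c$ by replacing $c_i$ with the $\rho(c)$th element of its interval.
If $c_i<m_i$, let $\nabla_ic$ be $c$ minus the next cell in direction $i$. By telescoping,
$$c-\phi_ic\ =\ \nabla_i\pi_ic\ ,$$
where $\pi_ic$ is, up to sign, the sum of the cells of the segment joining $c$ and $\phi_ic$,
without its upper end. Extend $\phi_i,\pi_i,\nabla_i$ linearly.

The maps $\phi_i,\pi_i$ stay inside boxes and change only coordinate $i$, in a way that does not depend
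on the coordinates in $J\setminus i$. So they preserve $(J\setminus i)$-balance. Also $\phi_i$
preserves the line-sums in direction $i$. Hence, if $L'$ is scattered, then so is $\phi_iL'$,
while $\pi_iL'$ is $(J\setminus i)$-balanced and $|\pi_iL'|\leq W$.

By induction, one list of $(J\setminus i)$-cubes generates all these tables $\pi_iL'$. Each cube lies in
a slice where coordinate $i$ is constant. We may drop the cubes in the last slice, since $\pi_iL'$
vanishes there. Applying $\nabla_i$ to the rest gives $J$-cubes that generate $L'-\phi_iL'$ for every
scattered $L'$. List them for all $i\in J$. Their total load is $\eps/4$-thin and at most $2kC'$.

\medskip\noindent{\em Filling.}
After applying each $\phi_i$ in turn, it remains to generate a scattered table supported on the set
$\Phi$ of cells fixed by all the $\phi_i$. Once the coordinates outside $J$ are fixed, $\Phi$ is a product
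set. Apply Lemma \ref{dense} with $\mu=1$ to each of these product sets. The resulting load is
supported on $\Phi$ and is at most $C_{|J|}$. A line in direction $i\in J$ meets $\Phi$ at most once per
interval. A line in direction $j\notin J$ meets $\Phi$ within one residue class modulo $B$, because on
$\Phi$ any coordinate in $J$ determines $\rho$. So $\Phi$ is $2/B$-thin and this load is $\eps/4$-thin.

\medskip
The three parts together generate $L$. Their load is $\eps$-thin and is at most
$C:=\mu+1+2kC'+C_{|J|}$.
\end{proof}

We return to $d$-way tables. A vector $L=(L_F:F\in\F)$ is {\em consistent} if $L=Ay$ for some real table
$y$, of any signs. Then $L_S:=y_S$ is well defined for all $S\in\Delta$, and is integer if $L$ is.

\begin{lemma}\label{signed}
For every $\mu$ there is $C$ such that for every $\eps>0$ there is $p>0$ with the following property
for large $R$. For every $(p,\mu)$-sparse table $X$ there is an $(\eps,C)$-sparse table $Q$ such that
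every consistent integer $L$ with $|L|\leq AX$ equals $Ay$ for an integer table $y$ with $|y|\leq Q$.
\end{lemma}

\begin{proof}
Fix $S\in\Delta$. We first prove the statement with the following conclusion instead: if also
$L_{S'}=0$ for all $S'\subsetneq S$, then there is an integer $y$ with $|y|\leq Q$, $y_S=L_S$, and
$y_{S'}=0$ for all $S'\not\supseteq S$.

Here $L_S$ is an $S$-balanced table on $V_S$ with $|L_S|\leq X_S$. For any $\eta>0$ and small enough
$p$, all such tables are generated by one list of cubes in $V_S$ whose load $\Lambda$, as a multiset of
partial cells, is $\eta$-sparse. Indeed, if $S$ is loose then $X_S\leq p\lambda_S$, and Lemma \ref{dense}
gives $\Lambda\leq C_{|S|}\lceil p\lambda_S\rceil\leq\eta\lambda_S$. If $S$ is tight then $X_S$ is $Kp$-thin,
at most $\mu$, and has sides at least $R/K$. So Lemma \ref{thin} gives an $\eta$-thin $\Lambda$ bounded
by a constant independent of $\eta$, and $\Lambda$ is $\eta$-sparse as $\lambda_S\geq1$.

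Make each cube a pattern, by appending to all its corners the same new variables in the positions
outside $S$. The traces form $\Lambda$. For small $\eta$, Lemma \ref{embed} yields a list of $S$-cubes in
$V_{[d]}$ with $\eps$-sparse load $Q$. A tight $F\neq S$ is not contained in $S$, so all $F$-faces are free
and $Q_F\leq2^d$. If $S$ is tight then $Q_S=\Lambda$ is bounded too. Each new cube has the old one as its
$S$-margin, and has zero $S'$-margin for $S'\not\supseteq S$. This gives $y$.

Now go through $\Delta$ in order of nondecreasing size. At each $S$ apply what was just proved, and
replace $L$ by $L-Ay$ and $X$ by $X+Q$. This makes $L_S$ zero and keeps the earlier margins zero, so
$L=0$ at the end. The tables $Q$ do not depend on $L$, and their sum is as required. The bounds on tight
faces for the at most $2^d$ steps are fixed first, from the first step to the last. The sparsity
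parameters are then fixed from the last step to the first.
\end{proof}

\section{Absorbers}

Adding $Q$ to the table $y$ of Lemma \ref{signed} would make it nonnegative. But $Q$ may use a tight face
several times, while the prescribed margin there may be $1$. The next lemma overcomes this.

\begin{lemma}\label{absorber}
Let $r\geq2$. For all $\mu$ and $\eps>0$ there is $p>0$ such that the following holds for large $R$.
For every $(p,\mu)$-sparse table $X$ there is an $(\eps,1)$-sparse table $Z$, sharing no tight face with
$X$, such that for every consistent integer $L$ with $0\leq L\leq AX$ there is a nonnegative integer table
$z$ with $Az=AZ+L$.
\end{lemma}

\begin{proof}
Let $c$ be a formal cell. For $g\subseteq\F$ and $i\in[d]$ put $g(i):=\{F\in g:i\notin F\}$. Let $c^g$ be
the formal cell whose $i$th coordinate is $c_i$ if $g(i)=\emptyset$, and is a new variable $\xi_{i,g(i)}$
otherwise. Thus $c^\emptyset=c$. Call $c^g$ {\em even} or {\em odd} according to $|g|$.
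The cells $c^g$ and $c^{g'}$ agree in position $i$ exactly when all members of the symmetric difference
$g\triangle g'$ contain $i$. No member of $\F$ contains another, so for $F\in\F$,
\begin{equation}\label{faces}
(c^g)_F=(c^{g'})_F\quad\Longleftrightarrow\quad g\triangle g'\subseteq\{F\}\ .
\end{equation}
Hence the {\em exchange} $\Gamma(c):=\sum_g(-1)^{|g|}c^g$ satisfies $A\Gamma(c)=0$ for any values of the
variables. Every exchange formed below has its own new variables.

Let $Q$ be an $(\eta,C)$-sparse table given by Lemma \ref{signed}. The constant $C$ is fixed first.
We then choose $\eta'\leq\eps/2$, $\eta$ and $p$ small enough, in this order.

\medskip\noindent{\em Positive units.}
For each unit $q$ of $Q$ form an exchange $\Gamma(q)$ and the pattern $\{q^g:g\neq\emptyset\}$.
Its traces are faces of $q$, so all traces together are $2^r\eta$-sparse. By Lemma \ref{embed} with $Y=X$,
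we assign values and obtain an $\eta'$-sparse table $Q'$. Let $Z'\leq Q'$ consist of the even cells.
By (\ref{faces}), their tight faces are free and distinct. So $Z'$ is $(\eta',1)$-sparse and shares no
tight face with $X$. For tight $F$ let $\sigma_F(q)$ be the value of $q^{\{F\}}$. It has the same $F$-face
as $q$. Writing $Z'_q$ for the part of $Z'$ that comes from $q$, we have
\begin{equation}\label{positive}
q-\Gamma(q)\ \geq\ \sum_{F\in\T}\sigma_F(q)-Z'_q\ .
\end{equation}

\medskip\noindent{\em Negative units.}
A {\em star} consists of a unit $c$ of $Q$ and, for each tight $F$, a unit $q(F)$ of $Q$ with the same
$F$-face as $c$. Each unit occurs in stars at most $(r+1)C^r$ times.

Fix a star and put $a^F:=\sigma_F(q(F))$. Form a new exchange $\Gamma(c)$. For each tight $F$ let
$c':=c^{\{F\}}$, form $\Gamma(c')$, let $c'':=(c')^{\{F\}}$, form $\Gamma(c'')$, and let
$c''':=(c'')^{\{F\}}$. The cells $c',c'',c'''$ depend on $F$. They agree with $c$ on $F$, and elsewhere they
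have new variables of $\Gamma(c),\Gamma(c'),\Gamma(c'')$ respectively. Let $\Omega$ be the sum of these
$1+2|\T|$ exchanges. The cells $c',c''$ cancel in $\Omega$. The remaining odd cells are the cells $c'''$ and a
set $\cP$ of other cells. Now, for each tight $F$ and $i\notin F$, substitute $a^F_i$ for the variable
$c'''_i$. This turns $c'''$ into $a^F$.

We claim that after the substitution the tight faces of the cells of $\cP$ are free and distinct.
Fix a tight $G$. Before the substitution, the remaining odd cells, including the cells $c'''$, have distinct
$G$-faces. Indeed, this holds for $\Gamma(c)$ by (\ref{faces}). Adding an exchange on an odd cell $e$ replaces
$e$ by odd cells with distinct $G$-faces, one of which is $e_G$ while the others contain new variables.

Let $f$ be the $G$-face of a cell of $\cP$. Then $f\neq c_G$, since $c_G$ is a face of the cell $c'''$
built for $G$. So $f$ contains a variable, and stays free if the substitution does not change it.
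Suppose $f$ is changed. Then it belongs to the exchange $\Gamma(c'')$ built for some $F$. Let $U$ be the set of
new variables of the exchanges $\Gamma(c')$ and $\Gamma(c'')$ built for this $F$. Every symbol in $\Gamma(c'')$ is
a coordinate of $c'''$ or lies in $U$. As $f\neq c'''_G$, the face $f$ contains a variable of $U$ that is not
substituted, so $f$ stays free. Any face that becomes equal to $f$ contains this variable, and so belongs to
$\Gamma(c')$ or $\Gamma(c'')$. In these two exchanges the positions outside $F$ hold only variables, and one variable
per position is substituted. So the substitution identifies no two of their faces. This proves the claim.

After the substitution, the trace of a cell of $\Gamma(c'')$ is a face of $a^F$, and the trace of any other cell
is a face of $c$. So the patterns $\cP$ of all stars have bounded size, and their traces together are
$C''(\eta+\eta')$-sparse, where $C''$ depends only on $r$ and $C$. Lemma \ref{embed} with $Y=X+Z'$ turns them
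into an $(\eps/2,1)$-sparse table $Z''$ sharing no tight face with $X+Z'$. Any variable not occurring in a
pattern gets an arbitrary value. Writing $Z''_\star$ for the part of $Z''$ that comes from a given star, we have
\begin{equation}\label{negative}
-c+\Omega\ \geq\ -\sum_{F\in\T}\sigma_F(q(F))-Z''_\star\ .
\end{equation}

\medskip\noindent{\em Absorption.}
Let $Z:=Z'+Z''$. Given $L$, write $L=Ay$ with $y$ integer and $|y|\leq Q$. So $y$ is a sum of some units of $Q$,
called positive, minus a sum of others, called negative. For each tight $F$ we have $y_F=L_F\geq0$. So there
is an injection $\iota_F$ from the negative to the positive units that preserves $F$-faces. Each negative unit $c$
thus defines a star, with $q(F)=\iota_F(c)$. Add (\ref{positive}) over the positive units and (\ref{negative})
over these stars. The left side is an integer table $y'$ with $Ay'=L$. The right side is at least $-Z$, since
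each $\iota_F$ is injective. Take $z:=y'+Z$.
\end{proof}

\section{Feasibility}

We use two known results. The first is due to Beck and Fiala \cite{BF}.

\begin{proposition}\label{beckfiala}
Let $B$ be a $0/1$ matrix with at most $h$ ones in each column. The entries of any real vector $y$ can be
replaced by their floors or ceilings so that each entry of $By$ changes by at most $h$.
\end{proposition}

The second is due to Delcourt and Postle \cite{DP1}. It is the case $\beta=1/2$ of \cite[Theorem 2.8]{DP2},
and it puts no restriction on the number of vertices. Hypergraphs may have repeated edges, and the
{\em codegree} of two vertices is the number of edges containing both.

\begin{proposition}\label{nibble}
For every $r\geq2$ there are $\alpha>0$ and $D_0$ such that the following holds for $D\geq D_0$.
Let $U,W$ be disjoint sets. Let $H_1$ be an $r$-uniform hypergraph on $U$ with all degrees between $D-\sqrt D$
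and $D$. Let $H_2$ be an $r$-uniform hypergraph on $U\cup W$, each edge of which has exactly one vertex in $U$,
with degrees at least $D^{1-\alpha}$ on $U$ and at most $D$ on $W$. If all codegrees of $H_1\cup H_2$ are
at most $\sqrt D$, then $H_1\cup H_2$ has a matching that covers $U$.
\end{proposition}

For consistent $\delta$ let $\|\delta\|$ be the maximum of $|\delta_F(v)|/\lambda_F$ over $F\in\F$ and $v\in V_F$.
The next lemma is the usual decomposition of the analysis of variance. It does not use (\ref{gap}).

\begin{lemma}\label{inverse}
There is a linear map $T$ from consistent vectors to real tables with $AT\delta=\delta$ and
$|T\delta|\leq3^d\|\delta\|\lambda$.
\end{lemma}

\begin{proof}
Let $\delta=Ay$ and let $P_i$ be averaging in direction $i$. Then $y$ is the sum over all $S\subseteq[d]$ of
$y^{(S)}:=\prod_{i\in S}(1-P_i)\prod_{i\notin S}P_i\,y$. If $S\not\subseteq F$ then $y^{(S)}$ has zero $F$-margin.
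So $T\delta:=\sum_{S\in\Delta}y^{(S)}$ satisfies $AT\delta=\delta$. For $S\in\Delta$, the table
$\prod_{i\notin S}P_i\,y$ has entries $\delta_S(c_S)\lambda/\lambda_S$. These depend linearly on $\delta$ and are
bounded by $\|\delta\|\lambda$. Hence $|y^{(S)}|\leq2^{|S|}\|\delta\|\lambda$, and the bound follows.
\end{proof}

In the next three lemmas $x$ is a $K$-flat table with sum $N$, and $b:=Ax$ is integer. Thus
$\lambda_S/K\leq x_S\leq K\lambda_S$ for all $S$, and $1\leq b_F\leq K^2$ for tight $F$.
First we show that removing a sparse table leaves a real solution.

\begin{lemma}\label{repair}
Let $\eps_0:=(2\cdot3^drK^{2r+3})^{-1}$. Let $Y$ be an $\eps_0$-sparse table with $Y_F\leq b_F$ for tight $F$,
and let $b':=b-AY$. Then $b'=Ax'$ for a real table $x'$, where
\begin{equation}\label{regular}
0\leq x'\leq2K\lambda\quad\mbox{and all nonzero entries of each $b'_F$ are at least }\lambda_F/(2K)\ .
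\end{equation}
\end{lemma}

\begin{proof}
For $G\in\F$ and a cell $c$ put $\theta_G(c):=Y_G(c_G)/b_G(c_G)$. If $G$ is loose then
$\theta_G\leq K\eps_0\leq1/2$. If $G$ is tight then the nonzero entries of $b'_G$ are at least $1$.
This gives the assertion on $b'$, and shows that $1-\theta_G(c)$ is either $0$ or at least $K^{-2}$.
For distinct $F,G\in\F$ the set $F\cap G$ is loose, so for $v\in V_F$,
\begin{equation}\label{count}
\lambda\sum_{c\,:\,c_F=v}\theta_G(c)\ \leq\ \frac{K}{\lambda_G}\,\lambda_{F\cup G}\,Y_{F\cap G}(v_{F\cap G})
\ \leq\ K\eps_0\lambda_F\ .
\end{equation}

Call $v\in V_F$ {\em dead} if $b'_F(v)=0$, and call a cell dead if it contains a dead face.
The table $x^0:=x\prod_G(1-\theta_G)$ is zero on dead cells and lies between $K^{-2r-1}\lambda$ and $K\lambda$
on the others. The error $\delta:=b'-Ax^0$ is consistent, and
$$\delta_F(v)\ =\ \sum_{c\,:\,c_F=v}x(c)\,(1-\theta_F(c))\Bigl(1-\prod_{G\neq F}(1-\theta_G(c))\Bigr)\ .$$
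So $\delta$ vanishes on dead faces, and $\|\delta\|\leq rK^2\eps_0$ by (\ref{count}).

Add to $x^0$ the table $T\delta$ with its entries on dead cells set to zero. The new error is consistent and
vanishes on dead faces. At any other $v\in V_F$ it is the sum of $T\delta$ over the dead cells containing $v$.
Each of these has $\theta_G=1$ for some $G\neq F$. So by (\ref{count}) the new error has norm at most
$3^drK\eps_0\|\delta\|\leq\|\delta\|/2$. Repeating this step, we converge to a table $x'$ with $Ax'=b'$.
It is zero on dead cells, and $|x'-x^0|\leq2\cdot3^drK^2\eps_0\lambda=K^{-2r-1}\lambda$.
\end{proof}

Given a nonnegative integer vector $b'$ of margins, place $b'_F(v)$ {\em tokens} at each $v\in V_F$, $F\in\F$.
An {\em edge} is given by a cell $c$ and a choice of one token at each face $c_F$, $F\in\F$.

\begin{lemma}\label{tokens}
Let $b'=Ax'$ be integer and satisfy (\ref{regular}), let $D\geq2r^2$, and let $R\geq8K^3D$. Then some multiset
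of edges forms an $r$-uniform hypergraph on the tokens with degrees between $D-2r^2$ and $D$ and codegrees at
most $r^2+1$.
\end{lemma}

\begin{proof}
Give each edge of a cell $c$ the weight $x'(c)/\prod_Fb'_F(c_F)$. The edges through any token have total weight $1$.
Two tokens over the same set share no edge. For tokens over distinct $F,G$, the edges through both have total
weight at most $2K\lambda_{F\cup G}\cdot4K^2/(\lambda_F\lambda_G)=8K^3/\lambda_{F\cap G}\leq1/D$. Multiply the weights
by $D-r^2$ and round them by Proposition \ref{beckfiala}, with one row for each token and each pair of tokens.
Each column has at most $r^2$ ones.
\end{proof}

\begin{lemma}\label{core}
If (\ref{gap}) holds with $R=R(d,K)$ large enough, then $Az=b$ has a nonnegative integer solution.
\end{lemma}

\begin{proof}
This is trivial for $r=1$, so let $r\geq2$. Let $p\leq\eps_0/2$ be given by Lemma \ref{absorber} for $\mu=K^2$ and
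$\eps=\eps_0/2$. Choose $q>0$ small, then $D$ large, and then $R$ large.

\medskip\noindent{\em The reserve.}
Apply Lemma \ref{tokens} to $x$, obtaining a hypergraph $H$ on the tokens of $b$. For $F\in\F$, loose
$S\subseteq F$ and $v\in V_S$, there are $x_S(v)\geq R/K\geq D$ tokens at the $F$-faces containing $v$. Divide them into
groups of sizes between $D$ and $2D$. We claim that there is a set $W$ of tokens such that
\begin{enumerate}
\item[(a)] $W$ contains at most a fraction $2q$ of each group;
\item[(b)] each token lies in at least $q^{r-1}D/4$ edges of $H$ whose other tokens are all in $W$.
\end{enumerate}
Put each token in $W$ independently with probability $q$. The count in (b) has mean at least $q^{r-1}D/2$.
It depends on at most $rD$ choices, each of which changes it by at most $r^2+1$. By the bounded differences
inequality, each single requirement in (a) or (b) fails with probability at most $e^{-\beta D}$, where $\beta>0$
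depends only on $q$ and $r$. Each requirement depends on at most $rD$ choices, and each choice affects at most
$rD+2^d$ requirements. So for large $D$ the claim follows from the Lov\'asz local lemma (see \cite{AS} for both tools).

By (a), the multiset of the faces of the tokens in $W$ is $2qrK$-sparse. Complete each of these faces to a formal
cell by new variables, and apply Lemma \ref{embed} with $Y$ equal to this multiset. For small $q$ we obtain a
$p$-sparse table $X$. Each entry $X_F(v)$ is at least the number of tokens of $W$ at $v$. For tight $F$ it either
equals this number or is $1$. So $X_F\leq b_F\leq K^2$ for tight $F$.

\medskip\noindent{\em The matching.}
Let $Z$ be given for $X$ by Lemma \ref{absorber}. Then $X+Z$ satisfies the hypotheses of Lemma \ref{repair}, so
$b':=b-AX-AZ$ equals $Ax'$ with (\ref{regular}). At each $v\in V_F$ there are at least $b_F(v)-X_F(v)\geq b'_F(v)$
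tokens outside $W$. Select $b'_F(v)$ of them, and let $U$ be the set of selected tokens. Lemma \ref{tokens} applied to
$x'$ gives a hypergraph $H_1$ on $U$. Let $H_2$ consist of the edges of $H$ with one token in $U$ and the rest in $W$.
For large $D$ we have $2r^2+2\leq\sqrt D$ and $q^{r-1}D/4\geq D^{1-\alpha}$. So Proposition \ref{nibble} gives a
matching that covers $U$.

The cells of its edges form a table $z'$ with $Az'=b'+L'$, where $L'$ counts the covered tokens of $W$.
Hence $L:=AX-L'$ satisfies $0\leq L\leq AX$. Also $L=b-AZ-Az'$ is consistent and integer. By the choice of $Z$ there is
a nonnegative integer table $z''$ with $Az''=AZ+L$. Then $A(z'+z'')=b$.
\end{proof}

We can now remove assumption (\ref{gap}).

\begin{theorem}\label{feasibility}
For all $d,K$ there is $M_0(d,K)$ such that, if $x$ is $K$-flat, $Ax$ is integer, and (\ref{large}) holds with
$M=M_0(d,K)$, then $Az=Ax$ for some nonnegative integer table $z$.
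\end{theorem}

\begin{proof}
Let $K_0:=\max\{K,2\}$, $K_{j+1}:=K_j+R(d,K_j)$ and $M_0:=K_{2^d+1}$. For some $j\leq2^d$, the open interval
$(K_j,K_{j+1})$ contains no $\lambda_F$ with $F\in\F$. All these $\lambda_F$ are at least $1$. So (\ref{gap}) holds
for $\T:=\{F\in\F:\lambda_F\leq K_j\}$, with $K_j$ and $R(d,K_j)$ in place of $K$ and $R$. As $x$ is $K_j$-flat,
Lemma \ref{core} applies.
\end{proof}

\section{Optimization}

To pass from one integer solution to the integer hull, we use the fact that the $n$-fold product of a table
matrix is again a table matrix. We may assume $[d]\notin\F$, as otherwise the three theorems are trivial.
Regard a sequence $(x^1,\dots,x^n)$ of $d$-way tables as a $(d+1)$-way table, and let
$$\F^+\ :=\ \{[d]\}\ \cup\ \{F\cup\{d+1\}:F\in\F\}\ .$$
The $\F^+$-margins are $\sum_jx^j$ and $Ax^1,\dots,Ax^n$. If $N^+$ is the sum of all entries, then (\ref{large}) for
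$\F^+$ reads
\begin{equation}\label{lifted}
N^+\geq Mm_S\ \mbox{ for }S\subsetneq[d]\ ,\qquad N^+\geq Mn\,m_S\ \mbox{ for }S\subsetneq F\in\F\ .
\end{equation}
If the $\F^+$-margins are positive integers, then $N^+\geq m_{[d]}$ and $N^+\geq nm_F$ for $F\in\F$. In that case
(\ref{lifted}) holds for every $n$, provided $m_1,\dots,m_d\geq M$. The constant $M(d,K)$ of the introduction is the
largest of the constants needed in the following three proofs.

\begin{proof}[Proof of Theorem \ref{decomposition}]
The table $(a/n,\dots,a/n)$ with $n$ layers is $K$-flat and has positive integer $\F^+$-margins.
Apply Theorem \ref{feasibility} in dimension $d+1$, and take the layers of the resulting table.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $M\geq M_0(d+1,2K)$. The affine space of tables with margins $Ax$ is rational, so $x$ is a convex combination of
rational points of this space that are arbitrarily close to $x$. We may therefore assume that $x$ is rational and
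$2K$-flat. Choose $n$ with $nx$ integer and $nN\geq Mm_{[d]}$. The table $(x,\dots,x)$ with $n$ layers has integer
$\F^+$-margins, and it satisfies (\ref{lifted}) by (\ref{large}). Theorem \ref{feasibility} gives nonnegative integer
tables $z^1,\dots,z^n$ with $Az^j=Ax$ and $x=\frac1n\sum_jz^j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounds}]
Translate so that $l=0$, and let $y:=u-x$. Let $N,N'$ be the sums of $x,y$. By the symmetry $z\mapsto u-z$ we may
assume $N\leq N'$. Put $\kappa:=4\cdot3^drK$ and $n:=\lceil N'/(2\kappa N)\rceil$. We claim that $y=y^1+\cdots+y^n$, where
each $Ay^j$ is integer and $\lambda/K\leq y^j\leq3\kappa K\lambda$.

For $n=1$ take $y^1:=y$. For $n\geq2$ we have $\kappa N\leq N'/n\leq2\kappa N$, and so
$\kappa\lambda/K\leq y/n\leq2\kappa K\lambda$. Rounding $jy/n$ by Proposition \ref{beckfiala} gives consistent integer vectors
$b^j$ with $|b^j-jAy/n|\leq r$, where we take $b^0:=0$ and $b^n:=Ay$. The vectors $\delta^j:=b^j-b^{j-1}-Ay/n$ sum to zero,
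and $\|\delta^j\|\leq2r$ since all $\lambda_F\geq1$. By Lemma \ref{inverse}, $|T\delta^j|\leq\kappa\lambda/(2K)$.
So $y^j:=y/n+T\delta^j$ proves the claim.

The $(d+1)$-way table $(x,y^1,\dots,y^n)$ is $3\kappa K^2$-flat and has positive integer $\F^+$-margins. By
Theorem \ref{main}, with the constant $M_0(d+2,6\kappa K^2)$ from its proof, it is a convex combination of nonnegative
integer tables with the same $\F^+$-margins. The layers of each of these sum to $u$, so its first layer $z$ satisfies
$0\leq z\leq u$ and $Az=Ax$.
\end{proof}

\section{Tables}

It remains to treat huge tables and orthogonal arrays.

\begin{proof}[Proof of Corollary \ref{huge}]
The margins determine $N$, and for $N>0$ flatness is the linear condition $\lambda/K\leq x\leq K\lambda$. Averaging over
the permutations of indices within types preserves flatness, margins and cost. So the least cost of a $K$-flat
solution is the value of a linear program with $t_1\cdots t_d$ variables, whose coefficients have polynomial encoding
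length. By Theorem \ref{main}, an optimal point of this program is an average of integer solutions, and one of them
costs no more than it does.
\end{proof}

\begin{proof}[Proof of Corollary \ref{arrays}]
Let $\F$ consist of all $s$-subsets, and assume the divisibility conditions. The constant table with sum $N$ is
$1$-flat and has integer margins $N/m_F$. If $|S|<s$, then some $i\notin S$ has $m_i\geq M$, and $m_Sm_i$ divides $N$.
So (\ref{large}) holds, and Theorem \ref{main} gives the array. For the partition, apply Theorem \ref{decomposition} to
the all-ones table, with $n=m_{[d]}/N$.
\end{proof}

The lower bound in the definition of flatness cannot be dropped. By \cite{DO2}, some $3$-way line-sum system has
a unique nonnegative real solution $x$, with an entry equal to $1/2$. Replace each index by $q$ copies, with $q$ odd and
large, and let each line keep the sum of the line it copies. The new system has large sides, and a real solution
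whose entries are at most a constant times their average. But summing an integer solution over the
$q\times q\times q$ blocks would give $q^2x$, which is not integer.

Condition (\ref{large}) cannot be dropped either, and $s-2$ large factors do not suffice in Corollary \ref{arrays}.
For $s\geq2$ take $s-2$ factors with an even number $q$ of levels, four factors with two levels, and $N=4q^{s-2}$.
The divisibility conditions hold. But fixing the first $s-2$ coordinates of such an array would give four pairwise
orthogonal $\pm1$ vectors in $\mathbb{R}^4$, all orthogonal to the all-ones vector.

Our results are existence statements. We have not estimated $M$, and Corollary \ref{huge} certifies that a huge table
exists without presenting one. This suggests the following.

\vskip.2cm\noindent
{\bf Open problem.}
Fix $d$. Do the instances certified by Corollary \ref{huge} have a solution each of whose entries can be computed in
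polynomial time? With one type on each side, and no assumption on the sides, is feasibility in P?

\begin{thebibliography}{99}

\bibitem{AS}
Alon, N., Spencer, J.H.: The Probabilistic Method. Fourth edition, Wiley (2016)

\bibitem{BT}
Baum, S., Trotter, L.E.: Integer rounding and polyhedral decomposition for totally unimodular systems.
Lecture Notes in Economics and Mathematical Systems 157:15--23 (1978)

\bibitem{BF}
Beck, J., Fiala, T.: ``Integer-making'' theorems. Discrete Applied Mathematics 3:1--8 (1981)

\bibitem{Bl}
Blanchard, J.L.: A construction for orthogonal arrays with strength $t\geq3$.
Discrete Mathematics 137:35--44 (1995)

\bibitem{CJL}
Chen, G., Ji, L., Lei, J.: The existence of mixed orthogonal arrays with four and five factors of strength two.
Journal of Combinatorial Designs 22:323--342 (2014)

\bibitem{CES}
Chowla, S., Erd\H{o}s, P., Straus, E.G.: On the maximal number of pairwise orthogonal Latin squares of a given order.
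Canadian Journal of Mathematics 12:204--208 (1960)

\bibitem{DP1}
Delcourt, M., Postle, L.: Finding an almost perfect matching in a hypergraph avoiding forbidden submatchings.
arXiv:2204.08981 (2022)

\bibitem{DP2}
Delcourt, M., Postle, L.: Refined absorption: a new proof of the existence conjecture. arXiv:2402.17855 (2024)

\bibitem{DO1}
De Loera, J., Onn, S.: The complexity of three-way statistical tables. SIAM Journal on Computing 33:819--836 (2004)

\bibitem{DO2}
De Loera, J., Onn, S.: All linear and integer programs are slim 3-way transportation programs.
SIAM Journal on Optimization 17:806--821 (2006)

\bibitem{GKLO}
Glock, S., K\"uhn, D., Lo, A., Osthus, D.: The existence of designs via iterative absorption: hypergraph
$F$-designs for arbitrary $F$. Memoirs of the American Mathematical Society 284 (2023)

\bibitem{HSS}
Hedayat, A.S., Sloane, N.J.A., Stufken, J.: Orthogonal Arrays: Theory and Applications. Springer (1999)

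\bibitem{HLW}
Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications.
Bulletin of the American Mathematical Society 43:439--561 (2006)

\bibitem{JOS}
Jansen, K., Ohnesorge, F., Schumacher, B.: A constructive FPT algorithm for integer cone optimization with convex costs.
arXiv:2609.31328 (2026)

\bibitem{K1}
Keevash, P.: The existence of designs II. arXiv:1802.05900 (2018)

\bibitem{K2}
Keevash, P.: A short proof of the existence of designs. arXiv:2411.18291 (2024)

\bibitem{KKLMO}
Knop, D., Kouteck\'y, M., Levin, A., Mnich, M., Onn, S.: High-multiplicity $N$-fold IP via configuration LP.
Mathematical Programming 200:199--227 (2023); see also arXiv:1909.07326

\bibitem{KLP}
Kuperberg, G., Lovett, S., Peled, R.: Probabilistic existence of regular combinatorial structures.
Geometric and Functional Analysis 27:919--972 (2017)

\bibitem{Onn1}
Onn, S.: Huge multiway table problems. Discrete Optimization 14:72--77 (2014)

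\bibitem{Onn2}
Onn, S.: Huge tables and multicommodity flows are fixed parameter tractable via unimodular integer Carath\'eodory.
arXiv:1511.03403 (2015)

\bibitem{OS}
Onn, S., Sarrabezolles, P.: Huge unimodular $n$-fold programs. arXiv:1501.00665 (2015)

\bibitem{RS}
Ray-Chaudhuri, D.K., Singhi, N.M.: On existence and number of orthogonal arrays.
Journal of Combinatorial Theory Series A 47:28--36 (1988)

\bibitem{SCS}
Shan, X., Chen, G., Sun, X.: On the existence of mixed orthogonal arrays of strength two with six factors.
arXiv:2610.22775 (2026)

\end{thebibliography}
\end{document}
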